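# A Calculus Proof of the First-Moment Matrix Bernstein Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Wang, Li, and Zhou (2016) gave a Bernstein inequality for sums of random rank-one matrices in which the mean plays the role of the variance. Their proof rests on Lieb's concavity theorem, and the usual alternative rests on the Golden–Thompson inequality. We give a short, self-contained proof that needs neither. Differentiating the trace exponential twice shows that each random summand can be replaced by a multiple of its mean, and Markov's inequality finishes the argument. The proof recovers the theorem with a slightly better constant, for independent summands of any rank. We also discuss two later statements of that paper which need correction.

## Introduction

Spectral-norm bounds for sums of random matrices are a basic tool in covariance estimation, numerical linear algebra and learning theory (Tropp 2015). In the scalar case, such bounds follow by factoring the exponential of a sum. This factorization fails for matrices, and finding a substitute is the main difficulty of the subject.

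In their study of learning from noisy labels, Gao et al. (2016, Theorem 1) proved the following. Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. row vectors in $\mathbb R^d$ with $\|\mathbf x_i\|^2\le B$, and let $X_i=\mathbf x_i^\top\mathbf x_i$. Then, for every $t>0$,

$$\Pr\Big[\Big\|\sum_{i=1}^n (X_i-E[X_i])\Big\|\ge t\Big]\le 2d\exp\Big(-\frac{t^2}{2Bn\lambda_{\max}(E[X_1])+Bt}\Big).\tag{1}$$

This is the leading result of their paper, and we take it as the main theorem.

We prove Eq. 1 from a single computation. For $0\preceq X\preceq I$, the function $f(s)=\operatorname{tr}e^{A+sX}$ satisfies

$$0\le f''\le f'.$$

The upper bound dominates $f(\theta)$ by an affine function of $X$, whose expectation is immediate. The lower bound puts that expectation back into the exponent. Beyond calculus, the proof uses only the spectral theorem and basic properties of the trace.

After the proof, we show that Theorems 2 and 4 of Gao et al. fail as printed, and we give replacements. Nothing in the proof of Eq. 1 depends on that discussion.

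### Related Work

Ahlswede and Winter (2002) introduced the use of Markov's inequality on the trace exponential, and Oliveira (2010) refined it by a telescoping argument. We borrow both devices. These authors rely on the Golden–Thompson inequality, whose standard elementary proof establishes a trace inequality for products of matrices, iterates it, and passes to the limit in the Lie product formula. Tropp (2012) relies instead on the concavity theorem of Lieb (1973), and Gao et al. follow his method. Theorem 1 and Eq. 3 below are consequences of Tropp's results, so our contribution is the proof.

Mackey et al. (2014) avoid both of these tools. They use an exchangeable pair, a mean value trace inequality, and a separate analysis of a random conditional variance. Their Bernstein inequality has larger constants than Eq. 1.

The analytic ingredients of our proof are known. The Hessian bound in Step 1 is classical, and bounds of this kind were applied to continuous-time martingales by Bacry, Gaïffas, and Muzy (2014) and Maître (2025). The tangent-line bound in Step 2 is Klein's inequality. The closest earlier result is Lemma 2.3 of Allen-Zhu, Lee, and Orecchia (2016), which contains $f''\le f'$ and the resulting bounds on $f'$. They derived it from Lieb's theorem in order to analyze a semidefinite programming solver. Tropp (2026) also replaces summands one at a time in a trace exponential, in his case by Gaussian matrices. Our observation is that the two sides of the Hessian bound together do all the work of Lieb's theorem in Eq. 1.

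## Preliminaries

All matrices are real and of size $d\times d$. For symmetric $A$, we write $\|A\|$ for the spectral norm, and $\lambda_{\max}(A)$ and $\lambda_{\min}(A)$ for the extreme eigenvalues. The relation $A\preceq C$ means that $C-A$ is positive semi-definite.

Two facts follow at once by diagonalizing $X$ and $H$, respectively. If $0\preceq X\preceq I$, then $X^2\preceq X$. If $A\preceq C$ and $H$ is symmetric, then $\operatorname{tr}(Ae^H)\le\operatorname{tr}(Ce^H)$.

## Concentration Inequalities

We prove the main theorem in the following form.

**Theorem 1** *Let $B>0$, and let $X_1,\dots,X_n$ be independent random symmetric matrices with $0\preceq X_i\preceq BI$. Write $M=\sum_i E[X_i]$ and $Y=\sum_i X_i-M$, and let $m\ge\lambda_{\max}(M)$. For every $t>0$,*

$$\Pr\big[\|Y\|\ge t\big]\le 2d\exp\Big(-\frac{t^2}{2Bm+2Bt/3}\Big).$$

This contains Eq. 1. Indeed, $0\preceq\mathbf x_i^\top\mathbf x_i\preceq BI$, we may take $m=n\lambda_{\max}(E[X_1])$, and $2Bt/3\le Bt$.

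**Proof:** After dividing $X_i$, $m$ and $t$ by $B$, we may assume $B=1$. We may also assume $m>0$, since otherwise every $X_i$ vanishes almost surely.

*Step 1: Differentiate twice.* For symmetric $A$ and $V$, put $H=A+sV$ and $f(s)=\operatorname{tr}e^{H}$. Integrating the derivative of $u\mapsto e^{uK}e^{(1-u)H}$ gives

$$e^K-e^H=\int_0^1 e^{uK}(K-H)e^{(1-u)H}\,du.$$

Take $K=H+\varepsilon V$, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives Duhamel's formula $\frac{d}{ds}e^H=\int_0^1e^{uH}Ve^{(1-u)H}du$, whose trace is $f'(s)=\operatorname{tr}(Ve^H)$.

Apply the formula once more, and evaluate the trace in an orthonormal eigenbasis of $H$, with eigenvalues $h_j$:

$$f''(s)=\int_0^1\operatorname{tr}\big(Ve^{uH}Ve^{(1-u)H}\big)du=\sum_{j,k}V_{jk}^2\int_0^1e^{uh_j+(1-u)h_k}du.$$

Each integral on the right is positive, and is at most $(e^{h_j}+e^{h_k})/2$ by convexity of the scalar exponential. Therefore

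$$0\le f''(s)\le\sum_{j,k}V_{jk}^2e^{h_j}=\operatorname{tr}(V^2e^H).\tag{2}$$

*Step 2: Replace one summand.* Let $A$ be a fixed symmetric matrix, and let $X$ be random with $0\preceq X\preceq I$. We claim that, for every real $\theta$,

$$E\big[\operatorname{tr}e^{A+\theta X}\big]\le\operatorname{tr}e^{A+(e^\theta-1)E[X]}.\tag{3}$$

Take $V=X$ in Step 1. Since $X^2\preceq X$, Eq. 2 gives $f''\le f'$, so $e^{-s}f'(s)$ is nonincreasing. Thus $f'(s)\le e^sf'(0)$ for $s\ge0$, and the reverse holds for $s\le0$. Integrating from $0$ to $\theta$ gives, for either sign of $\theta$,

$$\operatorname{tr}e^{A+\theta X}\le\operatorname{tr}e^A+(e^\theta-1)\operatorname{tr}(Xe^A).$$

Taking expectations and writing $W=(e^\theta-1)E[X]$, we obtain

$$E\big[\operatorname{tr}e^{A+\theta X}\big]\le\operatorname{tr}e^A+\operatorname{tr}(We^A)\le\operatorname{tr}e^{A+W}.$$

The last inequality holds because $s\mapsto\operatorname{tr}e^{A+sW}$ is convex by Eq. 2, and so lies above its tangent at $0$.

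*Step 3: Replace all summands and apply Markov's inequality.* For $0\le k\le n$, let

$$D_k=-\theta M+\theta\sum_{i\le k}X_i+(e^\theta-1)\sum_{i>k}E[X_i].$$

For $k\ge1$, the matrix $A=D_k-\theta X_k$ is independent of $X_k$. Applying Eq. 3 conditionally on $A$ gives $E[\operatorname{tr}e^{D_k}]\le E[\operatorname{tr}e^{D_{k-1}}]$. Comparing $k=n$ with $k=0$, we get

$$E\big[\operatorname{tr}e^{\theta Y}\big]\le\operatorname{tr}e^{(e^\theta-1-\theta)M}\qquad\text{for all real }\theta.$$

Now fix $\theta=t/(m+t/3)\in(0,3)$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,

$$e^{\pm\theta}-1\mp\theta\le\sum_{k\ge2}\frac{\theta^k}{k!}\le\frac{\theta^2}{2(1-\theta/3)}=\frac{\theta t}{2m}.$$

The eigenvalues of $M$ lie in $[0,m]$, so

$$E\big[\operatorname{tr}e^{\pm\theta Y}\big]\le\operatorname{tr}e^{\theta tM/(2m)}\le de^{\theta t/2}.\tag{4}$$

If $\|Y\|\ge t$, then $\operatorname{tr}e^{\theta Y}+\operatorname{tr}e^{-\theta Y}\ge e^{\theta t}$. By Markov's inequality, this has probability at most $2de^{-\theta t/2}$, which is the stated bound. ■

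Gao et al. (2016, Theorem 2) also state a dimension-free version of Eq. 1. With $\gamma=E[\|\mathbf x_1\|^2]$ and $\alpha=\lambda_{\min}(E[X_1])$, its right-hand side is

$$2\exp\Big(-\frac{t^2}{Bn(\alpha+\gamma)+Bt}\Big),\qquad\text{for }n\ge\lceil2t/(\gamma-\alpha)\rceil.$$

This statement is false. Take $\mathbf x_i=(\xi_i,0)$ with $\xi_i$ Bernoulli of mean $1/4$, so that $B=1$, $\gamma=1/4$ and $\alpha=0$. Set $t=z\sqrt n$ and let $n\to\infty$. The condition on $n$ eventually holds, and the claimed bound tends to $2e^{-4z^2}$. By the central limit theorem, the probability tends to $\Pr[|G|\ge z]$, where $G$ is centered Gaussian with variance $3/16$. This equals $e^{-(8/3+o(1))z^2}$ as $z\to\infty$, so it exceeds the claimed bound for large $z$.

A valid version follows from Eq. 4 by the hyperbolic cosine argument of Martinez-Taboada and Ramdas (2026), which refines that of Minsker (2017).

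**Theorem 2** *In Theorem 1, suppose also that $0<m\le\operatorname{tr}M$. Then the factor $d$ can be replaced by $r=\operatorname{tr}(M)/m$.*

In the i.i.d. rank-one case with $\gamma>0$, the choice $m=n\gamma$ gives $r=1$. The dimension-free bound of Gao et al. therefore holds for every $n$ once $\alpha+\gamma$ is replaced by $2\gamma$.

**Proof:** Keep $B=1$ and the value of $\theta$ above, and let $Z=\operatorname{tr}(\cosh(\theta Y)-I)\ge0$. By convexity, $e^{az}-1\le z(e^a-1)$ for $z\in[0,1]$. Applying this to the eigenvalues of $M/m$ in Eq. 4 gives $E[Z]\le r(e^{\theta t/2}-1)$. Since $r\ge1$, we have $E[1+Z]\le re^{\theta t/2}$.

If $\|Y\|\ge t$, then $1+Z\ge\cosh(\theta t)\ge e^{\theta t}/2$. Markov's inequality bounds the probability by $2re^{-\theta t/2}$. ■

## Analysis of Label Noise

The final theorem of Gao et al. (2016, Theorem 4) bounds the excess risk of their LICS algorithm. It does not use Eq. 1, and as printed it omits the bias caused by regularization.

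Let the loss be $\ell(z,y)=g(z)+cyz$, and let labels be flipped at rate $\eta<1/2$. Write $R(\mathbf w)$ and $\hat R(\mathbf w)$ for the expected and empirical risks of a linear predictor under the clean labels $y_i$. Put $\nu=(1-2\eta)\frac1n\sum_iy_i\mathbf x_i$. The LICS objective can then be written as

$$J(\mathbf w,\mu)=\hat R(\mathbf w)+\frac{c\langle\mathbf w,\mu-\nu\rangle}{1-2\eta}+\lambda\|\mathbf w\|^2,\qquad\lambda\ge0.$$

Let $(\tilde{\mathbf w},\tilde\mu)$ minimize $J$ over $\mathbf w\in\mathcal H=\{\mathbf w:\|\mathbf w\|^2\le B_0\}$ and $(\mu-\hat\mu)\hat\Sigma(\mu-\hat\mu)^\top\le\beta$. Here $\hat\mu$ is a median of means of the noisy vectors $\tilde y_i\mathbf x_i$, and $n\hat\Sigma$ is their empirical covariance.

To see the omission, take $d=1$, $x=y=1$, $\ell(z,y)=(z-y)^2/4$ and $\eta=\lambda=1/4$. Let $B_0=1$ and $\beta=n^{-2}$, and use one group in the median of means. Almost surely, $\hat\mu\to1/2$ and $n\hat\Sigma\to3/4$, so $\tilde\mu\to1/2$. Since $J=w^2/2-w\mu+1/4$, we get $\tilde w\to1/2$, and the excess risk tends to $1/16$. At any fixed confidence level, however, every error term in the printed bound tends to zero.

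The following deterministic bound accounts for the bias. We make no claim about the numerical constants in the printed probability estimate.

**Proposition 1** *If $\hat\Sigma$ is positive definite, then for every $\mathbf w\in\mathcal H$,*

$$R(\tilde{\mathbf w})-R(\mathbf w)\le\lambda B_0+2\sup_{\mathcal H}|R-\hat R|+\frac{|c|\sqrt{B_0}}{1-2\eta}\Big(2\|\hat\mu-\nu\|+\sqrt{\beta/\lambda_{\min}(\hat\Sigma)}\Big).$$

**Proof:** The pair $(\mathbf w,\hat\mu)$ is feasible, so $J(\tilde{\mathbf w},\tilde\mu)\le J(\mathbf w,\hat\mu)$. By the Cauchy–Schwarz inequality,

$$\hat R(\tilde{\mathbf w})-\hat R(\mathbf w)\le\lambda B_0+\frac{|c|\sqrt{B_0}}{1-2\eta}\big(\|\hat\mu-\nu\|+\|\tilde\mu-\nu\|\big).$$

The constraint gives $\|\tilde\mu-\nu\|\le\|\hat\mu-\nu\|+(\beta/\lambda_{\min}(\hat\Sigma))^{1/2}$. Replacing $\hat R$ by $R$ on the left costs at most $2\sup_{\mathcal H}|R-\hat R|$. ■

## Conclusion

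The first-moment Bernstein inequality of Gao et al. follows, with no loss in constants or generality, from the elementary bounds $0\le f''\le f'$ for the trace exponential. The step from the Hessian bound to $f''\le f'$ uses $X^2\preceq X$, which is also why only first moments appear. It would be interesting to find an equally short proof of the variance form of the matrix Bernstein inequality for indefinite summands.
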